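# Landslide Reversals of the Regional Voting Scheme under Change of Region Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regional voting, a grid of voters on a torus is cut into equal squares, and each square goes to one of two candidates by majority. We ask which sequences of winners a single set of votes can produce at several region sizes, if each winner must take nearly all the regions under every shift of the partition. The votes are arbitrary, and only the ratios of the region sizes are prescribed.

We show that the answer is governed by quadratic forms. For a fixed number of sizes, the least possible fraction of lost regions lies between two negative powers of an explicit arithmetic height. Two sizes in the reduced ratio $a:b$ can elect opposite winners with a best share of exactly $1-1/(a^2+b^2)$. The sizes $a,b$ can oppose the sizes $a+b,a-b$ with a share of at most $5/6$, and this constant is sharp. We also construct nations of at most $N$ cells in which landslide winners can be prescribed freely at more sizes than any power of $\log N$. In a one-dimensional nation the number is $O(\log^3N)$.

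## 1. Introduction

Suppose that every cell of a nation, or every pixel of an image, votes for one of two candidates $A$ and $B$. National voting adds up all the votes. Regional voting cuts the nation into equal squares and counts the squares won by each candidate. It needs two choices that national voting does not: the size of the squares and the position of the grid.

Chen and Tokuda [2000] bound the amount of concentrated noise that regional voting tolerates. They treat the position by a shifting strategy, which runs through all translates of the grid. They treat the size as a tradeoff, and in their experiments the same image is decided at several sizes. Their Average Distribution Assumption makes all admissible sizes agree before noise is added.

The purpose of this paper is to find out how far the sizes can disagree without that assumption. A narrow victory, or one that disappears when the grid is moved, is easily dismissed as an accident. We therefore ask about the most convincing victories.

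> *Which sequences of winners can one set of votes produce at several region sizes, if each winner must win by a landslide under every shift?*

The answer depends on the arithmetic of the sizes. Write them as nonnegative integer combinations of a few basic lengths, so that each size has a vector of coefficients, and allow a common magnification. Suitable basic lengths give shares arbitrarily close to 100% if and only if some quadratic form is positive on the vectors assigned to $A$ and negative on those assigned to $B$. Along an arithmetic progression of sizes, for example, the landslide winner can change twice but not three times.

The dependence of aggregated data on the size of the zones is known in geography as the scale effect [Openshaw 1984]. Rodden and Weighill [2020] measure it for seat shares by simulation, and Chen [2010] studies how stability against noise varies with region size. Our question is one of realizability, in the manner of McGarvey [1953], and we know of no earlier treatment of it. Its closest relatives allow no exceptional regions. Problem 2 of the 1977 International Mathematical Olympiad concerns sequences whose sums of 7 consecutive terms are all negative and whose sums of 11 are all positive. The three squares theorem [Berenstein and Taylor 1977] concerns functions whose integrals vanish on all squares of given sides.

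Several of our tools are borrowed. Replacing area by a bilinear function of the sides goes back to Dehn [1903]. Our converse uses the derivative formula for box splines [de Boor et al. 1993]. The construction with many sizes uses the set systems of Frankl and Wilson [1981], in the two-prime form of Alon [1998], and follows the plan of matching vector codes [Yekhanin 2008; Efremenko 2012]. Briët and Green [2020] used ideas from such codes, with an embedding by digits, to prescribe a triple correlation at $O(\log^2N)$ differences below $N$. Here the only operation available is the majority vote in a square. We control it at almost every position, and for superpolylogarithmically many sizes.

The paper is arranged as follows. Section 2 gives the definitions and proves the quadratic criterion in quantitative form (Theorem 2.1), the sharp constants (Theorem 2.2) and the construction with many sizes (Theorem 2.3). Section 3 tabulates consequences, treats one-dimensional nations, and shows that magnification cannot be dropped. Section 4 works out an example with white and black flags.

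## 2. Theorems

### 2.1 Notations

The *nation* is the torus $(\mathbb Z/L)^2$. A *ballot* gives each cell a vote $+1$ (for $A$) or $-1$ (for $B$), and we identify the candidates with these signs. A *window* of side $s$ is a translate of $[0,s)^2$, and its *margin* is the sum of its votes. A candidate *wins* the window if the margin has that candidate's sign, and *loses* it otherwise. Thus a tie is a loss for both. If $s$ divides $L$, the shifting strategy produces $s^2$ *partitions* of the nation into windows of side $s$, called regions.

Throughout, $r=(r_1,\dots,r_k)$ is a list of positive integers, $R=\max_i r_i$, and $\sigma\in\{\pm1\}^k$ is a *pattern* of intended winners. For $P:\mathbb Z^2\to\mathbb R$ put
$$\Delta_sP(x,y)=P(x+s,y+s)-P(x+s,y)-P(x,y+s)+P(x,y).$$
Every $f:\mathbb Z^2\to\mathbb R$ equals $\Delta_1P$ for some $P$, obtained by summing in both variables. The sum of $f$ over the window of side $s$ with corner $(x,y)$ is then
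$$S_sf(x,y)=\Delta_sP(x,y).$$

### 2.2 Main Theorems

**Definition 2.1 (DEFICIT).** An *election* for $r$ consists of an integer magnification $g\ge1$, a nation whose side is divisible by every $gr_i$, and a ballot. Its *deficit* is the largest fraction of regions that $\sigma_i$ loses in a partition of side $gr_i$, the maximum being over all $i$ and all shifts. We write $\lambda(r,\sigma)$ for the infimum of the deficit over all elections, and call $1-\lambda(r,\sigma)$ the *best share*.

**Definition 2.2 (PICTURE).** A *picture* is a function $f:\mathbb Z^2\to\mathbb R$ that is periodic in both variables. We write $\eta_i(f)$ for the density of the points $(x,y)$ with $\sigma_iS_{r_i}f(x,y)\le0$. A *random picture* takes finitely many values.

A picture is a gray-level image. The first lemma converts it into a ballot on which all shifts do nearly equally well.

**Lemma 2.1.** *Let $f$ be an integer picture of period $m$ with $|f|\le w$, where $w$ is a positive integer, and let $0<\delta<1$. Let $g\ge16w/\delta$ be even, and let $M\ge4g(m+R)/\delta$ be prime. There is a ballot of period $T=2M$ with the following property. Suppose that either*

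1. *$s=gr_i$, or*
2. *$s>0$, $s\equiv gr_i\pmod T$, and $f=\Delta_1P$ for some $P$ of period $m$.*

*Then, in every nation whose side is divisible by $T$ and $s$, candidate $\sigma_i$ loses at most a fraction $\eta_i(f)+\delta$ of the regions in every partition of side $s$.*

*Proof.* Let $J$ be the largest multiple of $m$ with $gJ\le T$, and put $I_x=[gx,gx+2w)$ for $0\le x<J$. Start from the checkerboard ballot on $[0,T)^2$. For $0\le x,y<J$, reverse $|f(x,y)|$ votes in $I_x\times\{gy\}$ so that this segment has sum $2f(x,y)$. Extend the result periodically. The checkerboard has sum zero on every window of even side, so only the reversals affect the margins below.

Call $X\in[0,T)$ *good with index $x$* if $X=gx-\alpha$ with $1\le x\le J-R$ and $0\le\alpha<g-2w$. The number of values that are not good is
$$T-(J-R)(g-2w)\le g(m+R)+2wT/g\le\delta T/4 .$$
If $X$ is good with index $x$, then $[X,X+gr_i)$ lies in $[0,T)$, contains $I_x,\dots,I_{x+r_i-1}$, and misses the other intervals $I_{x'}$. In case 1, a window whose corner coordinates are good with indices $x,y$ therefore has margin $2S_{r_i}f(x,y)$.

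In case 2 write $s=gr_i+\ell T$. Here $\ell\ge0$, since $gr_i<T$. The window contains
$$\bigl(\ell+\mathbf 1[x\le x'<x+r_i]\bigr)\bigl(\ell+\mathbf 1[y\le y'<y+r_i]\bigr)$$
periodic copies of the segment with indices $x',y'$, and it cuts none. Since $P$ is periodic, $f$ sums to zero along every row and column of $[0,J)^2$. The terms containing $\ell$ cancel, and the margin is again $2S_{r_i}f(x,y)$.

In both cases $\gcd(s,T)=2$, because $s$ is even and $0<gr_i<M$. Hence the corners of any one partition are uniformly distributed modulo $T$ on a product of two parity classes. At most a fraction $\delta/2$ of each class is not good, and each index belongs to at most $g/2$ members of a class. The fraction of lost regions is thus at most
$$\delta+\frac{(g/2)^2J^2\eta_i(f)}{(T/2)^2}\le\delta+\eta_i(f).\qquad\square$$

**Lemma 2.2.** *We have $\lambda(r,\sigma)=\inf_f\max_i\mathbb E\,\eta_i(f)$, where $f$ ranges over random pictures.*

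*Proof.* Given an election, choose $(\alpha,\beta)$ uniformly from $\{0,\dots,g-1\}^2$. Let $f(x,y)$ be the margin of the window of side $g$ at $(gx+\alpha,gy+\beta)$. Then $\mathbb E\,\eta_i(f)$ is the fraction of all windows of side $gr_i$ that $\sigma_i$ loses. This is an average over partitions, so it is at most the deficit.

Conversely, take a random picture. Tile the plane by large square plots whose side is a multiple of all the periods. Fill the plots periodically with the possible pictures, in proportions close to their probabilities. Few windows cross the boundary of a plot, so we obtain one picture whose numbers $\eta_i$ are as close as we wish to $\mathbb E\,\eta_i(f)$. A window that is won stays won under a small perturbation, and there are finitely many windows modulo the period. We may therefore make the picture rational, and then integral, without increasing any $\eta_i$. Now apply case 1 of Lemma 2.1 with $\delta$ arbitrarily small. $\square$

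**Definition 2.3 (PRESENTATION).**

- A *presentation* of $r$ is a list $v_1,\dots,v_k\in\mathbb Z^n$ such that, for some $t\in\mathbb R^n$, we have $r_i=\langle v_i,t\rangle$ for all $i$. Its *height* is the largest absolute value of an entry of the $v_i$.
- It *separates* $\sigma$ if some real quadratic form $q$ satisfies $\sigma_iq(v_i)>0$ for all $i$. Otherwise it *obstructs* $\sigma$.
- For nonconstant $\sigma$, let $H(r,\sigma)$ be the least height of an obstructing presentation with $n\le k$.

The presentation $v_i=r_i\in\mathbb Z$ obstructs every nonconstant pattern, so $H(r,\sigma)\le R$. Constant patterns have $\lambda=0$.

The next lemma extracts a quadratic form from any picture that delivers the intended winners on a bounded set of windows.

**Lemma 2.3.** *If a presentation in $\mathbb Z^n$ of height $h$ obstructs $\sigma$, then $\lambda(r,\sigma)\ge k^{-1}(kh)^{-2n}$.*

*Proof.* Let $f=\Delta_1P$ be a picture and fix $(x,y)\in\mathbb Z^2$. For $z\in\mathbb R^n$ put $\tau(z)=\lfloor\langle\lfloor z\rfloor,t\rangle\rfloor$, with the inner floor taken coordinatewise. Then $\tau(z+v_i)=\tau(z)+r_i$.

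Let $Z,Z'$ have a smooth density with compact support in $(0,1)^n$. Let $U_1,\dots,U_k,U_1',\dots,U_k'$ be uniform on $[0,1]$, with all these variables independent. Define smooth functions on $\mathbb R^n\times\mathbb R^n$ by
$$Q(z,z')=\mathbb E\,P\bigl(x+\tau(z+Z),\,y+\tau(z'+Z')\bigr),$$
$$F(z,z')=\mathbb E\,Q\Bigl(z+\sum_lU_lv_l,\ z'+\sum_lU_l'v_l\Bigr).$$
Consider the quadratic form
$$q(v)=\sum_{\mu,\nu}v^{(\mu)}v^{(\nu)}\frac{\partial^2F}{\partial z_\mu\,\partial z'_\nu}(0,0),$$
where the $v^{(\mu)}$ are the coordinates of $v$.

The value $q(v_i)$ is the derivative of $F$ along $v_i$ in both arguments. Integration over $U_i$ and $U_i'$ turns these two derivatives into differences with step $v_i$. Therefore
$$q(v_i)=\mathbb E\,S_{r_i}f\bigl(x+\tau(Y_i),\,y+\tau(Y_i')\bigr),\tag{1}$$
where $Y_i=Z+\sum_{l\ne i}U_lv_l$ and $Y_i'=Z'+\sum_{l\ne i}U'_lv_l$.

Each coordinate of $Y_i$ lies in an open interval with integer ends and length at most $1+(k-1)h\le kh$. So $\tau(Y_i)$ takes at most $(kh)^n$ values. The right side of (1) is thus an average over at most $(kh)^{2n}$ windows, whose offsets from $(x,y)$ are fixed.

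If, for every $i$, all these windows were won by $\sigma_i$, then $q$ would separate $\sigma$. Hence at least one of them is lost. Averaging over $(x,y)$ gives $(kh)^{2n}\sum_i\eta_i(f)\ge1$. Take expectations and apply Lemma 2.2. $\square$

For the converse we give each integer a vector of coordinates, so that adding $r_i$ usually adds $v_i$. The random choice below is the minimum-hash device of Broder [1997].

**Lemma 2.4.** *Let $K\ge1$ be an integer and let $v_1,\dots,v_k\in\mathbb Z^n$. Suppose that every integer relation $\sum c_ir_i=0$ with all $|c_i|\le K$ also satisfies $\sum c_iv_i=0$. Then there is a random periodic map $\varphi:\mathbb Z\to\mathbb Z^n$, chosen from finitely many, such that for all $x$ and $i$*
$$\Pr[\varphi(x+r_i)-\varphi(x)\ne v_i]\le\frac2{K+1}.$$
*If, in addition, a quadratic form $q$ satisfies $\sigma_iq(v_i)>0$ for all $i$, then $\lambda(r,\sigma)\le4/(K+1)$.*

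*Proof.* Let $E=\{\sum c_ir_i:c_i\in\{0,\dots,K-1\}\}$, and define $\psi$ on $E$ by $\psi(\sum c_ir_i)=\sum c_iv_i$. By hypothesis $\psi$ is well defined, and $\psi(e+r_i)-\psi(e)=v_i$ whenever $e$ and $e+r_i$ lie in $E$. Every maximal progression of difference $r_i$ in $E$ has at least $K$ terms. Hence $|E\setminus(E-r_i)|\le|E|/K$.

Take $m>\max E+R$, and order $\mathbb Z/m$ uniformly at random. Given $x$, let $e(x)\in E$ be the element for which $x-e(x)$ comes first in the order. Put $\varphi(x)=\psi(e(x))$. The sets $x-E$ and $x+r_i-E$ have the same first element with probability
$$\frac{|E\cap(E-r_i)|}{|E\cup(E-r_i)|}\ge\frac{K-1}{K+1}.$$
In that event $e(x+r_i)=e(x)+r_i$, by the choice of $m$. This proves the first claim.

Let $\tilde q$ be the symmetric bilinear form of $q$, and put $P(x,y)=\tilde q(\varphi(x),\varphi(y))$. Then
$$\Delta_{r_i}P(x,y)=\tilde q\bigl(\varphi(x+r_i)-\varphi(x),\ \varphi(y+r_i)-\varphi(y)\bigr).$$
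This equals $q(v_i)$ except with probability at most $4/(K+1)$. Apply Lemma 2.2 to $\Delta_1P$. $\square$

**Theorem 2.1.** *Let $r$ be any list of $k\ge2$ sizes, let $\sigma$ be a nonconstant pattern, and put $H=H(r,\sigma)$. Then*
$$\frac1{k\,(kH)^{2k}}\ \le\ \lambda(r,\sigma)\ \le\ \frac{4k}{H^{1/(k-1)}}.$$
*In particular, for fixed $k$, the best share tends to $1$ along a sequence of size lists if and only if $H\to\infty$.*

*Proof.* The lower bound is Lemma 2.3. For the upper bound put $K=\lceil H^{1/(k-1)}/k\rceil-1$. It suffices to prove $\lambda\le4/(K+1)$, and we may assume $K\ge1$. Note that $(kK)^{k-1}<H$.

Let $W\subset\mathbb R^k$ be spanned by the integer relations among the $r_i$ whose coefficients have absolute value at most $K$. Since $r\in W^\perp$, the dimension $j$ of $W$ is at most $k-1$. Apply Cramer's rule to $j$ independent relations of this kind. It gives an integer basis of $W^\perp$ whose entries have absolute value at most $j!K^j\le(kK)^{k-1}$. If $j=0$, take the standard basis.

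Write this basis as the rows of a matrix, and let $v_1,\dots,v_k$ be the columns. They form a presentation, because $r$ is a combination of the rows. Its height is less than $H$, so it separates $\sigma$. Every $c\in W$ satisfies $\sum c_iv_i=0$, so Lemma 2.4 applies. $\square$

**Corollary 2.1.** *Fix nonzero vectors $v_1,\dots,v_k\in\mathbb Z^n$ with nonnegative entries. Let $r_i=\langle v_i,t\rangle$, where $t$ ranges over vectors of positive integers. Then $\inf_t\lambda(r,\sigma)=0$ if and only if some quadratic form satisfies $\sigma_iq(v_i)>0$ for all $i$.*

*Proof.* If there is no such form, Lemma 2.3 gives a positive bound independent of $t$. Otherwise let $h$ be the height, fix $K$, and take $t=(1,D,\dots,D^{n-1})$ with an integer $D>kKh$. No nonzero integer vector with entries smaller than $D$ in absolute value is orthogonal to $t$. So Lemma 2.4 gives $\lambda\le4/(K+1)$, and $K$ is arbitrary. $\square$

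### 2.3 Sharp Constants for Two Basic Obstructions

Every quadratic form is homogeneous and obeys the parallelogram law. We now find the exact limit that each of these two identities places on a landslide.

**Theorem 2.2.** *Let $a>b\ge1$ be coprime.*

1. *For $r=(a,b)$ and $\sigma=(+,-)$, we have $\lambda=1/(a^2+b^2)$.*
2. *For $r=(a,b,a+b,a-b)$ and $\sigma=(+,+,-,-)$, we have $1/6\le\lambda\le1/6+12/a$.*

*Proof.* We use Lemma 2.2 throughout.

*Item 1.* A square of side $ab$ is tiled by $b^2$ windows of side $a$, and also by $a^2$ windows of side $b$. Its sum cannot be both positive and negative, so one of these windows is lost by its intended winner. Averaging over translates gives $b^2\eta_1+a^2\eta_2\ge1$. This proves the lower bound.

The operator $S_a$ is invertible on pictures of period $b$. Indeed, its eigenvalues are products of two numbers of the form $1+\omega+\dots+\omega^{a-1}$ with $\omega^b=1$, and these are nonzero because $\gcd(a,b)=1$. Choose $f$ of period $b$ such that $S_af$ equals $-b^2$ at one point of $(\mathbb Z/b)^2$ and $1$ at the others. The sum of $f$ over a period square is then $-1/a^2$. So $B$ wins every window of side $b$, and $(\eta_1,\eta_2)=(b^{-2},0)$.

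Exchanging the sizes and the candidates gives a picture with $(\eta_1,\eta_2)=(0,a^{-2})$. Choose the first picture with probability $b^2/(a^2+b^2)$, and the second otherwise. Both expectations then equal $1/(a^2+b^2)$.

*Item 2.* Consider the windows
$$[0,a)^2,\qquad[b,a+b)^2,\qquad[a,a+b)\times[0,b),\qquad[0,b)\times[a,a+b).$$
Their indicator functions have the same sum as those of $[0,a+b)^2$ and $[b,a)^2$. So $A$ cannot win the first four windows while $B$ wins the last two. Averaging over translates gives $2\eta_1+2\eta_2+\eta_3+\eta_4\ge1$, and hence $\lambda\ge1/6$.

For the upper bound let $v_1,\dots,v_4$ be $(1,0),(0,1),(1,1),(1,-1)$. Put $K=\lceil a/3\rceil-1$, which we may assume is positive. A relation among the sizes with coefficients bounded by $K$ reads $ca+c'b=0$ with $|c'|\le3K<a$. Coprimality forces $c=c'=0$, so Lemma 2.4 supplies a map $\varphi$.

Let $P(x,y)=Q(\varphi(x),\varphi(y))$, where $Q$ is chosen uniformly, and independently of $\varphi$, from the six functions below. The right column lists the mixed differences of $Q$ with step $v_i$ in both arguments, for $i=1,\dots,4$. In each row, $\epsilon$ is the displayed power of $-1$.

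| $Q(z,z')$ | mixed differences |
|---|---|
| $z_1z_1'+z_2z_2'\pm3z_1z_2'$ | $1,\ \ 1,\ \ 2\pm3,\ \ 2\mp3$ |
| $z_2z_2'-2z_1z_1'\pm(-1)^{z_1+z_1'+z_2'}$ | $-2\pm4\epsilon,\ \ 1,\ \ -1,\ \ -1$ |
| $z_1z_1'-2z_2z_2'\pm(-1)^{z_2+z_1'+z_2'}$ | $1,\ \ -2\pm4\epsilon,\ \ -1,\ \ -1$ |

For each $i$ and each $(z,z')$, exactly one of the six functions gives the wrong sign. Therefore $\mathbb E\,\eta_i(\Delta_1P)\le1/6+4/(K+1)\le1/6+12/a$. $\square$

### 2.4 Many Region Sizes in One Nation

Quadratic forms in $n$ variables have $n(n+1)/2$ coefficients. By Corollary 2.1, a fixed list of more than $n(n+1)/2$ vectors cannot support every pattern with arbitrarily small deficit. One might therefore expect a nation of $N$ cells to have only polylogarithmically many sizes whose winners can be chosen freely. This is false, even with a deficit that tends to zero.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following holds for every sufficiently large $N$. Some nation of at most $N$ cells has distinct region sizes $s_1,\dots,s_k$, all dividing its side, with*
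$$k\ge\exp\left(c\,\frac{(\log\log N)^2}{\log\log\log N}\right),$$
*and with this property. For every pattern $\sigma$ there is a ballot in which each $\sigma_i$ loses at most a fraction $C\log\log\log N/\log\log N$ of the regions in every partition of side $s_i$.*

*Proof.* Let $p$ be a large prime, and let $p'$ be a prime with $p<p'<2p$.

*Step 1: the vectors.* Let $V_1,\dots,V_k$ be all the subsets of $\{1,\dots,p^3\}$ with $pp'-1$ elements. Then
$$k=\binom{p^3}{pp'-1}\ge(p/2)^{p^2}.$$
Index coordinates by the subsets $U$ of $\{1,\dots,p^3\}$ with fewer than $p'$ elements. Their number $n$ satisfies $p^3\le n\le p^{6p}$. Put $v_i(U)=\mathbf 1[U\subset V_i]$. These vectors are distinct and nonzero, so $k\le2^n$.

Let $\alpha_j$ and $\alpha_j'$ be the indicator vectors of the subsets of $V_j$ with $p-1$ and $p'-1$ elements respectively. With $d=|V_i\cap V_j|$ we have
$$\langle\alpha_j,v_i\rangle=\binom d{p-1},\qquad\langle\alpha_j',v_i\rangle=\binom d{p'-1}.$$
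By Lucas' theorem, the first number is $1$ modulo $p$ if $p\mid d+1$, and $0$ modulo $p$ otherwise. The same holds for the second number and $p'$. Both primes divide $d+1$ exactly when $i=j$. Thus both residues are $1$ when $i=j$, and at least one is $0$ when $i\ne j$.

*Step 2: the picture.* Put $D=npp'$ and $m=D^n$. Let $\varphi(x)$ be the vector of base-$D$ digits of $x\bmod m$, and let $r_i\in[1,m)$ be the integer with digit vector $v_i$. Let $u_j(x)\in\{0,\dots,p-1\}$ be the residue of $\langle\alpha_j,\varphi(x)\rangle$ modulo $p$. Define $u_j'(y)$ in the same way from $\alpha'_j$ and $p'$. Given $\sigma$, put
$$P(x,y)=\sum_j\sigma_j\,u_j(x)\,u_j'(y),\qquad f=\Delta_1P .$$
Then $P$ has period $m$, and $|f|\le w:=kpp'$. Moreover
$$S_{r_i}f(x,y)=\sum_j\sigma_j\bigl(u_j(x+r_i)-u_j(x)\bigr)\bigl(u'_j(y+r_i)-u'_j(y)\bigr).\tag{2}$$

Suppose that no digit of $x$ or $y$ equals $D-1$, that $u_i(x)\ne p-1$, and that $u_i'(y)\ne p'-1$. Adding $r_i$ then adds $v_i$ to both digit vectors. By Step 1, every term of (2) with $j\ne i$ vanishes, and the term with $j=i$ equals $\sigma_i$.

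The residues $u_i(x)$ and $u_i'(y)$ are uniformly distributed, because $pp'$ divides $D$. Hence
$$\eta_i(f)\le\frac{2n}D+\frac1p+\frac1{p'}\le\frac3p .$$

*Step 3: the nation.* Apply Lemma 2.1 with $\delta=1/p$, $g=16wp$, and a prime $M$ between $8gmp$ and $16gmp$. These parameters do not depend on $\sigma$, and $\log M=O(n\log n)$. A common multiple of the $gr_i$ could be too large, so we replace them by congruent sizes.

Let $\gamma$ be a primitive root modulo $M$. For $0\le l<\lceil\log_2M\rceil$, let $\gamma_l\in[1,M)$ be congruent to $\gamma^{2^l}$. Every nonzero residue modulo $M$ is a product of some of the $\gamma_l$, with each index used at most once. Let $s_i$ be twice such a product representing $gr_i/2$. Then $s_i\equiv gr_i\pmod{2M}$, and in particular the $s_i$ are distinct.

All the $s_i$ divide $L=2M\prod_l\gamma_l$. In the nation of side $L$, case 2 of Lemma 2.1 shows that $\sigma_i$ loses at most a fraction $4/p$ of every partition of side $s_i$.

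Finally, $\log L^2=O(\log^2M)=O(n^2\log^2n)$, which is at most $n^3\le p^{18p}$ for large $p$. Choose the largest prime $p$ with $p^{18p}\le\log N$. Then $L^2\le N$, and $p$ has the order of $\log\log N/\log\log\log N$. Since $\log k\ge p^2\log(p/2)$, the theorem follows. $\square$

## 3. Conclusion and Discussion

### 3.1 Conclusion

A landslide under every shift at one region size is compatible with the opposite landslide at another. Table 1 shows how far the disagreement can go.

**Table 1. Best share of regions for each intended winner, under every shift.** In the last four rows the supremum is also taken over positive integers $a,b$ for which all sizes are positive.

| Ratio of region sizes | Winners | Best share |
|---|---|---|
| $1:2$ | $A,B$ | $4/5$ |
| $2:3$ | $A,B$ | $12/13$ |
| $9:10$ | $A,B$ | $180/181$ |
| $a:b:a+b$ | any pattern | $1$ |
| $a:b:a+b:a-b$ | $A,A,B,B$ | $5/6$ |
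| $a:a+b:\dots:a+(k-1)b$ | at most two changes | $1$ |
| $a:a+b:\dots:a+(k-1)b$ | three or more changes | less than $1$ |

The fractions come from Theorem 2.2, and the other entries from Corollary 2.1. A quadratic form can take arbitrary values at $(1,0),(0,1),(1,1)$. Its values at the points $(1,j)$ are those of an arbitrary polynomial of degree at most two in $j$.

The first three rows show that nearby sizes need not agree better than distant ones. If a candidate wins more than 80% of the regions under every shift at one size, the opponent cannot do the same at twice that size. Sizes in the ratio $9:10$ can elect opposite candidates with more than 99% each.

### 3.2 Discussion

#### 3.2.1 What if the nation is one-dimensional?

Theorem 2.3 then fails, even for modest majorities averaged over the shifts.

**Theorem 3.1.** *Let the nation be a cycle of $N\ge2$ cells, let $1\le s_1,\dots,s_k\le N$, and let $\varepsilon>0$. Suppose that for every pattern $\sigma$ some ballot lets each $\sigma_i$ win at least a fraction $1/2+\varepsilon$ of the intervals of length $s_i$. Then $k=O(\varepsilon^{-2}\log^3N)$.*

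*Proof.* Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. By Hoeffding's inequality and a union bound, there is a pattern with
$$\Bigl|\sum_i\sigma_i\,\mathrm e(\xi s_i)\Bigr|=O(\sqrt{k\log N})$$
for every multiple $\xi$ of $1/(3N^2)$. Take a ballot for this pattern, extend it periodically, and let $P:\mathbb Z\to\mathbb Z$ be its sequence of partial sums.

The margins $P(x+s_i)-P(x)$ lie in $[-N,N]$. On this range, the sign function is the difference of the indicators of two intervals of $\mathbb Z/3N$. The usual estimate for the Dirichlet kernel therefore gives $\operatorname{sgn}u=\sum_\theta c_\theta\,\mathrm e(\theta u)$ there, where $\theta$ ranges over the multiples of $1/(3N)$ modulo $1$ and $\sum|c_\theta|=O(\log N)$.

The function $x\mapsto\mathrm e(\theta P(x))$ has modulus $1$ and period $3N^2$. By Parseval's identity, the mean over $x$ of $\mathrm e(\theta(P(x+s)-P(x)))$ is a convex combination of the numbers $\mathrm e(\xi s)$, with weights independent of $s$. Hence
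$$2\varepsilon k\le\sum_i\sigma_i\,\mathbb E_x\operatorname{sgn}\bigl(P(x+s_i)-P(x)\bigr)=O\bigl(\log N\,\sqrt{k\log N}\bigr).\qquad\square$$

#### 3.2.2 Can the magnification be dropped?

It cannot. Take the sizes $a-1,a,a+1$ with winners $A,B,A$. The form $2z_2^2-z_1^2$ separates the presentation $(1,-1),(1,0),(1,1)$, and Lemma 2.4 applies whenever $2K<a$. So $\lambda\to0$ as $a\to\infty$.

Now require $g=1$, and use the identity in Theorem 2.2 with $b=1$. The margins of a window of side $a+1$ and a window of side $a-1$ add up to the margins of two windows of side $a$ plus two single votes. If all four windows went to their intended winners, the first sum would be at least $2$ and the second at most $0$. The deficit is therefore at least $1/4$.

#### 3.2.3 What remains open?

Theorem 2.1 determines $\lambda$ only up to powers, and we do not know its exact order for three general sizes. We also do not know the true growth rate in Theorem 2.3. There a winner is read from four values of $P$, so $P$ acts as a four-query locally decodable code. We claim no improvement for general codes, for which shorter constructions are available [arXiv:2612.15483]. We do not know whether their decoders can be realized as majority votes in squares.

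## 4. Example: White or Black Dominated Flags

We illustrate item 1 of Theorem 2.2 for the sizes $2$ and $3$. Each entry below is the excess of white over black in one precinct, and each tile is repeated periodically:
$$f_1=\begin{pmatrix}-5&-5&6\\-5&-5&6\\6&6&-5\end{pmatrix},\qquad f_2=\begin{pmatrix}19&-11\\-11&4\end{pmatrix}.$$

In $f_1$, every $3\times3$ window has sum $-1$ and is black. Of the nine positions of a $2\times2$ window, eight have sum $2$ and one has sum $-20$.

In $f_2$, every $2\times2$ window has sum $1$ and is white. Of the four positions of a $3\times3$ window, three have sum $-9$ and one has sum $36$.

Cover $9/13$ of a large flag with $f_1$ and $4/13$ with $f_2$. Apart from boundary effects, $12/13$ of the $2\times2$ windows are white and $12/13$ of the $3\times3$ windows are black. Lemma 2.1 turns this into a flag of pure white and black pixels with nearly these shares under every shift. By Theorem 2.2, no flag gives both colors a larger share.

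## References

Alon, N. 1998. The Shannon capacity of a union. *Combinatorica 18*, 301–310.

arXiv:2612.15483. 2026. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. Preprint.

Berenstein, C. A. and Taylor, B. A. 1977. The "three squares" theorem for continuous functions. *Archive for Rational Mechanics and Analysis 63*, 253–259.

Briët, J. and Green, B. 2020. Multiple correlation sequences not approximable by nilsequences. arXiv:2010.14960.

Broder, A. Z. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 21–29.

Chen, L. 2010. Electoral College and direct popular vote for multi-candidate election. In *Proceedings of the British Machine Vision Conference*.

Chen, L. and Tokuda, N. 2000. Robustness of regional matching scheme over global matching scheme. arXiv:cs/0005001.

de Boor, C., Höllig, K., and Riemenschneider, S. 1993. *Box Splines*. Springer, New York.

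Dehn, M. 1903. Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen 57*, 314–332.

Efremenko, K. 2012. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing 41*, 1694–1703.

Frankl, P. and Wilson, R. M. 1981. Intersection theorems with geometric consequences. *Combinatorica 1*, 357–368.

McGarvey, D. C. 1953. A theorem on the construction of voting paradoxes. *Econometrica 21*, 608–610.

Openshaw, S. 1984. *The Modifiable Areal Unit Problem*. Geo Books, Norwich.

Rodden, J. and Weighill, T. 2020. Political geography and representation: a case study of districting in Pennsylvania. arXiv:2010.14608.

Yekhanin, S. 2008. Towards 3-query locally decodable codes of subexponential length. *Journal of the ACM 55*, 1, Article 1.
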